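# Incremental Gradient Algorithms with Dynamic Aggregation: Limits of Accuracy at a Constant Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov proved that the incremental gradient method with stepsize $\eta$ attains gradient norm $O(\eta)$, and suggested that dynamically aggregating the components into groups should improve the bound. We quantify the best possible improvement. We minimize a sum, bounded below, of $K\ge9$ functions of $n\ge2$ variables. The component gradients are bounded by $M$, and both they and the full gradient are $L$-Lipschitz. Each pass may use any ordered partition into groups of size at most $b\le 2K/3$, chosen with full knowledge of the problem. For convex components and $\eta\le 1/(8L)$, the best worst-case lower limit of the gradient norm has exact order $\eta LM\sqrt{\min\{n,K\}}$, whatever $b$ is. For nonconvex components and $\eta\le1/(200K^2L)$, it has order $\eta LMK\min\{1,n/b\}$, within a factor $\log^2 n$. A logarithm does occur: for $b\ge K/2$ the exact order is $\eta LM\min\{K,n\log n\}$. The upper bounds are existence results and do not provide efficient scheduling rules.

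**Keywords:** incremental gradient methods, aggregation, minibatches, data ordering, lower bounds, vector balancing

## 1. Introduction

This paper concerns the finite-sum problem

$$\min_{x\in\Re^n} f(x):=\sum_{j=1}^K f_j(x). \tag{1.1}$$

In neural network training, $f_j$ is the error on the $j$th sample, and the weights $x$ are updated after each small group of samples. We allow the groups and their order to change freely.

**Algorithm 1.1 (IGA with aggregation).** *Fix $\eta>0$, an integer $b\ge1$ and $x^0\in\Re^n$. Given $x^i$, select an ordered partition $G_1,\dots,G_m$ of $\{1,\dots,K\}$ into groups of at most $b$ elements, and compute*

$$z_1=x^i,\qquad z_{t+1}=z_t-\eta\sum_{j\in G_t}\nabla f_j(z_t),\quad t=1,\dots,m,\qquad x^{i+1}=z_{m+1}.$$

We call one iteration a *pass*, and the sequence of partitions a *schedule*. The classical incremental gradient algorithm (IGA) has $b=1$ and a fixed order. Solodov [19] showed that a bounded run of IGA with $\eta<2/L$ has an accumulation point $\bar x$ with $\|\nabla f(\bar x)\|\le C\eta$. We use the global form of his hypotheses:

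$$f,f_1,\dots,f_K\in C^1_L,\qquad \|\nabla f_j(x)\|\le M\ \text{ for all } j,x,\qquad \inf f>-\infty. \tag{1.2}$$

Here $C^1_L$ is the class of functions with $L$-Lipschitz gradient. As in [19], the same $L$ serves for the components and for their sum. For $\eta\le1/L$, adding up the Lipschitz estimates over a pass gives $C$ of order $K^2LM$.

Following [12], Solodov remarked that dynamic aggregation is likely to lower this bound without any decrease of the stepsize. To measure how far that idea can go, define

$$\varepsilon_b(\eta):=\sup_{f_1,\dots,f_K,\;x^0}\ \ \inf_{\text{schedules}}\ \ \liminf_{i\to\infty}\|\nabla f(x^i)\|,$$

where the functions range over (1.2). Define $\varepsilon^{\rm cvx}_b(\eta)$ in the same way with convex $f_j$. A lower bound on these quantities applies to every adaptive or randomized rule for forming groups.

Most related work concerns the objective gap of $f/K$ after $N$ passes on a strongly convex problem. We quote the rates with the smoothness and strong convexity constants of the components, and the gradient dispersion, held fixed. Random reshuffling has rate $1/(KN^2)$ up to logarithms [13, 14, 16], and random minibatches do not change this rate when $N$ is large [20].

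Lu, Guo and De Sa [11] obtained $H^2/(K^2N^2)$, up to logarithms, by choosing orders whose partial gradient sums are bounded by $H$. In the Euclidean norm, their balancing procedure gives $H$ of order $\sqrt n$ times logarithms. For arbitrary orders, Rajput, Lee and Papailiopoulos [17] proved a lower bound $1/(K^3N^2)$. Cha, Lee and Yun [5], whose work is the closest to ours, raised it to $1/(K^2N^2)$ and also obtained the dependence on the condition number. These two lower bounds treat $b=1$ and do not grow with the dimension.

We therefore ask two questions. Can well-chosen groups do better than well-chosen orders? How does the dimension limit both? Let $n\ge2$, $K\ge9$ and $b\le2K/3$. Theorem 2.1 shows that

$$\varepsilon_b^{\rm cvx}(\eta)\asymp \eta LM\sqrt{\min\{n,K\}}\qquad\text{for }\eta\le\frac1{8L}.$$

For convex components, then, aggregation improves the worst case of the best reordering by at most a constant factor. Theorem 2.2 shows that, for $\eta\le1/(200K^2L)$,

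$$c\min\Big\{K,\ \frac{nK}b+n\log n\Big\}\le\frac{\varepsilon_b(\eta)}{\eta LM}\le C\min\Big\{K,\ \frac{nK}b\log^2n\Big\},$$

and that the left side is the exact order when $b\ge K/2$. In this range of stepsizes, Solodov's suggestion is correct for nonconvex components in any fixed dimension, with a gain proportional to $b$. Groups no larger than the dimension gain at most a constant factor.

Finally, Theorem 2.3 multiplies the lower bound of [5] by $\min\{n,K\}$ and extends it to arbitrary groups. It concerns the last iterate, bounded condition number, and constant stepsizes up to the reciprocal of the smoothness constant of a group of size $b$.

Throughout, $n\ge2$, $K\ge9$ and $1\le b\le 2K/3$. We put

$$\alpha:=\eta L,\qquad \nu:=\min\{n,K\},\qquad \beta_t:=|G_t|/K,\qquad f_G:=\sum_{j\in G}f_j.$$

Norms without a subscript are Euclidean, and $\mathbf 1$ is the vector of ones. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

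Two known results will be needed.

**Lemma 1.1 ([15]).** *If $f\in C^1_L$, then $f(x+\xi)\le f(x)+\langle\nabla f(x),\xi\rangle+\frac L2\|\xi\|^2$ for all $x,\xi$.*

**Lemma 1.2 (sunflower lemma; [4], improving [1]).** *There is an absolute constant $C_0\ge4$ such that, for all integers $r,k\ge2$, any family of at least $(C_0r\log k)^k$ distinct $k$-element sets contains $r$ distinct sets whose pairwise intersections all coincide.*

## 2. Convergence analysis

All our examples use one family of vectors that no group can balance. Take positive integers $d,q$ with

$$D:=dq\le K/9,\qquad qb\le 2K/3. \tag{2.1}$$

Among $a_1,\dots,a_K\in\Re^d$, let each coordinate vector occur $q$ times. The other $K-D$ vectors, called *fillers*, equal $-q\mathbf 1/(K-D)$. Then

$$\sum_j a_j=0,\qquad \|a_j\|_1\le1,\qquad \sum_j\|a_j\|_1=2D.$$

For any index set $G$,

$$\sum_{j\in G}a_j=k(G)-q\,\theta(G)\mathbf 1, \tag{2.2}$$

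where $k(G)\in\{0,\dots,q\}^d$ counts the coordinate vectors in $G$, and $\theta(G)$ is the fraction of all fillers that lie in $G$. By (2.1), every group satisfies $q\theta(G_t)\le3/4$.

For a given pass, write $A_t:=\sum_{j\in G_t}a_j$ and $S_t:=\sum_{s<t}A_s$. Thus $S_1=S_{m+1}=0$ and $\|S_t\|_\infty\le q$.

We begin with convex components. The curvature of our example is discontinuous at the minimizer, a device used for random orders in [16]. Take $q=1$ and $d=\min\{n-1,\lfloor K/9\rfloor\}\ge\nu/18$. Regard $\Re^d$ as a subspace of $\Re^{n-1}$, write $x=(u,y)\in\Re^{n-1}\times\Re$, and set

$$f(x)=\frac L3\|x\|^2-\frac L9\,y\|x\|,\qquad f_j(x)=\frac{f(x)}K+\frac M2\langle a_j,u\rangle. \tag{2.3}$$

The function $y\|x\|$ is continuously differentiable, and its Hessian has norm at most $3$ away from the origin. Hence $f\in C^1_L$, and $f$ is $(L/3)$-strongly convex with minimizer $0$.

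**Proposition 2.1.** *For problem (2.3), any $\eta\le1/L$, any $x^0$ and any schedule,*

$$\liminf_{i\to\infty}\|\nabla f(x^i)\|\ge c\,\eta LM\sqrt\nu.$$

*If $x^0=0$, then $\|\nabla f(z_t)\|\le KM/2$ at every step of every pass.*

**Proof:** Fix a pass and put $\mu:=\sum_t\beta_t\|z_t\|$. We first bound $\mu$ from below.

Let $\theta_t$ be the fraction of fillers processed before group $t$. Then $\theta_{t+1}-\theta_t\le\min\{3/4,\,2\beta_t\}$. For $s\in[0,1)$, define $t(s)$ by $\theta_{t(s)}\le s<\theta_{t(s)+1}$.

Let $s\in[0,1/16)$, $t=t(s)$ and $t'=t(s+7/8)$. Then $1/8\le\theta_{t'}-\theta_t\le15/16$. By (2.2), every coordinate of $S_{t'}-S_t$ has absolute value at least $1/16$. The terms $f/K$ move the iterate by at most $\alpha\mu$ in total, so

$$\|z_t\|+\|z_{t'}\|\ge\frac{\eta M\sqrt d}{32}-\alpha\mu.$$

Integrating over $s\in[0,1/16)$ gives

$$2\mu\ge\int_0^1\|z_{t(s)}\|\,ds\ge\frac1{16}\Big(\frac{\eta M\sqrt d}{32}-\alpha\mu\Big).$$

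Since $\alpha\le1$, we obtain $\mu\ge\eta M\sqrt d/1056$.

Next, $\partial_yf(x)\le\frac{2L}3(y-\|x\|/6)$. With $\gamma_t:=2\alpha\beta_t/3$, the last coordinate of $z_t$ therefore satisfies

$$y_{t+1}\ge(1-\gamma_t)y_t+\gamma_t\|z_t\|/6. \tag{2.4}$$

For pass $i$, put $\rho_i:=\prod_t(1-\gamma_t)$. Then $1/3\le1-2\alpha/3\le\rho_i\le e^{-2\alpha/3}$. Iterating (2.4) yields

$$y^{i+1}\ge\rho_iy^i+\frac{2\alpha}3\cdot\frac{\mu}{18}\ge\rho_iy^i+(1-\rho_i)\,c_1\eta M\sqrt d, \tag{2.5}$$

where $c_1=5\cdot10^{-5}$. Thus $\liminf y^i\ge c_1\eta M\sqrt d$. The first assertion follows from $\|\nabla f(x)\|\ge L\|x\|/3$.

For the second assertion, let $\hat z_t:=z_t+\frac{\eta M}2(S_t,0)$. Then $\hat z_{t+1}=\hat z_t-\eta\beta_t\nabla f(z_t)$. Strong convexity, smoothness and $\|S_t\|\le\sqrt d$ give

$$\|\hat z_{t+1}\|\le(1-\alpha\beta_t/3)\|\hat z_t\|+\alpha\beta_t\,\eta M\sqrt d/2.$$

If $x^0=0$, it follows that $\|\hat z_t\|\le3\eta M\sqrt d/2$ in all passes. Hence $\|\nabla f(z_t)\|\le2\alpha M\sqrt d\le KM/2$. □

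For the matching upper bound, each partial gradient sum must be measured against the curvature of the component evaluated there. We therefore need an ordering result that allows a separate convex cost for each component.

The first step is a functional version of Banaszczyk's argument [2, 3]. With an unspecified constant, it also follows by combining [10] and [9]. We give a short direct proof. In the next two lemmas, $Z$ is a standard Gaussian vector in a Euclidean space containing the $v_j$, and all convex functions are finite and of at most quadratic growth.

**Lemma 2.1.** *Let $\|v_1\|,\dots,\|v_K\|\le1$ and let $\psi_0,\dots,\psi_K$ be convex. There are signs $\sigma_j=\pm1$ such that the sums $B_k:=\sum_{j\le k}\sigma_jv_j$ satisfy*

$$\sum_{k=0}^K\psi_k(B_k)\le\sum_{k=0}^K\mathbb E\,\psi_k(4Z).$$

**Proof:** For convex $\psi$ and $\|v\|\le1$, define

$$(R_v\psi)(x):=\min_{|t|\le2}\max\{\psi(x+(t-1)v),\ \psi(x+(t+1)v)\}.$$

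This function is convex, being a partial minimum of a jointly convex function. Each interval $[t-1,t+1]$ with $|t|\le2$ contains $1$ or $-1$. Hence

$$\min\{\psi(x+v),\psi(x-v)\}\le (R_v\psi)(x). \tag{2.6}$$

We claim that $\mathbb E(R_v\psi)(4Z)\le\mathbb E\psi(4Z)$. This is trivial for $v=0$. Otherwise, condition on a line $\{x_0+sv\}$ with $x_0\perp v$, and regard both functions as functions of $s$. The conditional density of $s$ is at most $1/(4\sqrt{2\pi})<1/10$.

If $\psi(s+1)-\psi(s-1)$ never vanishes, then $\psi$ is monotone on the line. One of the choices $t=\pm2$ then gives $R_v\psi\le\psi$.

Otherwise $\psi(a-1)=\psi(a+1)=h$ for some $a$. Put $\Delta:=h-\min_{[a-1,a+1]}\psi$. Outside $[a-1,a+1]$, we have $\psi\ge h$, and $\psi$ increases away from $a$ with slope at least $\Delta/2$. Take $t=a-s$ when $|s-a|\le2$, and $t=-2\,{\rm sign}(s-a)$ otherwise. This gives

$$(R_v\psi-\psi)(s)\le\begin{cases}\Delta,&|s-a|\le1,\\0,&1<|s-a|\le2,\\-\Delta/2,&|s-a|>2.\end{cases}$$

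The conditional mean is at most $\frac2{10}\Delta-\frac6{10}\cdot\frac\Delta2\le0$, which proves the claim.

Now set $\Phi_K:=\psi_K$ and $\Phi_{k-1}:=\psi_{k-1}+R_{v_k}\Phi_k$. By (2.6), we can choose the signs successively so that $\Phi_k(B_k)\le(R_{v_k}\Phi_k)(B_{k-1})$. Jensen's inequality and the claim then give

$$\sum_k\psi_k(B_k)\le\Phi_0(0)\le\mathbb E\Phi_0(4Z)\le\sum_k\mathbb E\psi_k(4Z).\qquad\square$$

We pass from signs to orders by Chobanyan's rearrangement [6], which is also used in [11].

**Lemma 2.2.** *Let $\|v_j\|\le1$ and $\sum_jv_j=0$, and let $\varphi_1,\dots,\varphi_K$ be even and convex. There is an order of the indices such that, with $s_j$ the sum of the vectors preceding $v_j$,*

$$\sum_j\varphi_j(s_j)\le\sum_j\mathbb E\,\varphi_j(8Z).$$

**Proof:** Denote the right side by $W$. Put $P_j:=2s_j+v_j$ and choose an order minimizing $\sum_j\varphi_j(P_j)$. Relabel so that this order is $1,\dots,K$.

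Apply Lemma 2.1 with $\psi_k(x)=\frac12(\varphi_k(2x)+\varphi_{k+1}(2x))$, where $\varphi_0=\varphi_{K+1}=0$. By convexity,

$$\sum_j\varphi_j(B_{j-1}+B_j)\le W.$$

Form a new order by listing the indices with $\sigma_j=1$ increasingly, followed by the others decreasingly. Since $\sum v_j=0$, the new value of $P_j$ is

$$P_j'=\tfrac12\big(\sigma_jP_j+B_{j-1}+B_j\big).$$

Minimality, evenness and convexity give

$$\sum_j\varphi_j(P_j)\le\sum_j\varphi_j(P'_j)\le\tfrac12\sum_j\varphi_j(P_j)+\tfrac12W.$$

Hence $\sum_j\varphi_j(P_j)\le W$.

For a unit vector $w$, evenness and Jensen's inequality give

$$\mathbb E\varphi_j(8Z)=\mathbb E\varphi_j\big(8\,{\rm sign}\langle Z,w\rangle\,Z\big)\ge\varphi_j\big(8\sqrt{2/\pi}\,w\big).$$

Even convex functions are nondecreasing along rays from the origin, so $\sum_j\varphi_j(v_j)\le W$. The lemma follows from $\varphi_j(s_j)\le\frac12\varphi_j(P_j)+\frac12\varphi_j(v_j)$. □

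As in [19], we view a pass from $x$ as a perturbed gradient step:

$$x^+=x-\eta(g+e),\qquad g:=\nabla f(x).$$

Suppose that at every $x$ some partition gives

$$f(x^+)\le f(x)-c\eta\,(\|g\|^2-\varepsilon^2). \tag{2.7}$$

Using such a partition in every pass yields $\liminf\|\nabla f(x^i)\|\le\varepsilon$, because $f$ is bounded below. Both upper bounds will be proved in this way.

**Proposition 2.2.** *Assume (1.2) and $\eta\le1/(8L)$. Suppose that either all $f_j$ are convex, or all $f_j$ belong to $C^1_{L/K}$. Then, for every $x^0$, some schedule with singleton groups satisfies*

$$\liminf_{i\to\infty}\|\nabla f(x^i)\|\le105\,\eta LM\sqrt\nu.$$

**Proof:** Fix $x$ and put $v_j:=(\nabla f_j(x)-g/K)/(2M)$. These vectors have norm at most $1$, sum to zero, and span a space of dimension at most $\nu$. We apply Lemma 2.2 in that space. Define

$$h_j(\xi):=f_j(x+\xi)-f_j(x)-\langle\nabla f_j(x),\xi\rangle.$$

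Label the components in the order of processing. Let $\xi_j:=z_j-x$ and $p_j:=\nabla h_j(\xi_j)$. Then

$$e=\sum_jp_j,\qquad \xi_j=-\eta\Big(2Ms_j+\frac{j-1}Kg+\sum_{k<j}p_k\Big). \tag{2.8}$$

Suppose first that the $f_j$ are convex. Then $h_j\ge0$ and $\sum_jh_j(\xi)\le L\|\xi\|^2/2$. Use Lemma 2.2 with $\varphi_j(v)=h_j(8\eta Mv)+h_j(-8\eta Mv)$. It provides an order with

$$\sum_jh_j(-8\eta Ms_j)\le4096\,L\eta^2M^2\nu. \tag{2.9}$$

Put $\Theta_j:=\langle p_j,\xi_j\rangle-h_j(\xi_j)$ and $\Theta:=\sum_j\Theta_j$. By convexity,

$$\langle p_j,\xi\rangle\le\Theta_j+h_j(\xi)\quad\text{for all }\xi. \tag{2.10}$$

Taking $\xi=p_j/L$ gives $\|p_j\|^2\le2L\Theta_j$. Taking $\xi=e/L$ and summing gives $\|e\|^2\le2L\Theta$. Also,

$$-\sum_j\sum_{k<j}\langle p_j,p_k\rangle=\tfrac12\sum_j\|p_j\|^2-\tfrac12\|e\|^2\le L\Theta.$$

Substitute (2.8) into $\Theta\le\sum_j\langle p_j,\xi_j\rangle$. Apply (2.10) at $\xi=-8\eta Ms_j$ and at $\xi=-4\eta\frac{j-1}Kg$. At the latter point, $h_j$ is at most $h_j(-4\eta g)$. With (2.9), we obtain

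$$\Theta\le\tfrac12\Theta+\tfrac14\big(4096L\eta^2M^2\nu+8L\eta^2\|g\|^2\big)+\alpha\Theta.$$

Since $\alpha\le1/4$, this implies

$$\|e\|^2\le2L\Theta\le8192\,\alpha^2M^2\nu+16\alpha^2\|g\|^2. \tag{2.11}$$

Suppose instead that $f_j\in C^1_{L/K}$. Use Lemma 2.2 with $\varphi_j=\|\cdot\|$. By (2.8), the sum $Q:=\sum_j\|p_j\|$ satisfies $Q\le\alpha(16M\sqrt\nu+\|g\|+Q)$. As $\|e\|\le Q$, (2.11) holds again.

By Lemma 1.1, $f(x^+)\le f(x)-\frac\eta2\|g\|^2+\frac\eta2\|e\|^2$. Since $16\alpha^2\le1/4$, we obtain (2.7) with $\varepsilon=105\,\alpha M\sqrt\nu$. □

The two propositions settle the convex case.

**Theorem 2.1.** *Let $n\ge2$, $K\ge9$, $1\le b\le2K/3$ and $0<\eta\le1/(8L)$. Then*

$$\varepsilon_b^{\rm cvx}(\eta)\asymp\eta LM\sqrt{\min\{n,K\}}.$$

*The same order holds if convexity of the components is replaced by $f_j\in C^1_{L/K}$.*

**Proof:** The upper bound is Proposition 2.2. For the lower bound, replace $f$ in (2.3) by its infimal convolution with $\frac{KM}2\|\cdot\|$. This restricts the conjugate of $f$ to the ball of radius $KM/2$. The new function is therefore convex, nonnegative and in $C^1_L$, and its gradient is bounded by $KM/2$. The gradient is unchanged wherever it already met that bound.

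The new components are convex, belong to $C^1_{L/K}$ and satisfy (1.2). By the second assertion of Proposition 2.1, every run from $x^0=0$ is unchanged. The first assertion gives the lower bound. □

We turn to nonconvex components, whose curvatures can cancel in the sum. The logarithm in our lower bound arises because a subset of about $n\log n$ bounded vectors in $\Re^n$ can be recovered stably from its sum. This is a Euclidean form of the coin-weighing argument of Erdős and Rényi [7].

**Lemma 2.3.** *For all sufficiently large $p$ and all $1\le d\le\frac15p\log p$, there is a $p\times d$ matrix $\Gamma$ with columns of norm at most $2$ such that $\Gamma\mathbf 1=0$ and*

$$\|\Gamma\zeta\|\ge1/12\quad\text{for every nonconstant }\zeta\in\{-1,0,1\}^d.$$

**Proof:** Let $\Pi$ be the orthogonal projection onto $\Re\mathbf 1$. Take $\Gamma=\Gamma_0(I-\Pi)$, where $\Gamma_0$ has independent $N(0,1/p)$ entries. For a standard Gaussian $Z\in\Re^p$, we use the usual tail bounds

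$$\mathbb P(\|Z\|>2\sqrt p)\le e^{-p/2},\qquad \mathbb P(\|Z\|\le t\sqrt p)\le(\sqrt e\,t)^p.$$

The column condition fails with probability at most $de^{-p/2}$.

Suppose that $s\ge1$ entries of $\zeta$ differ from its most frequent value. Then

$$\|(I-\Pi)\zeta\|^2=\frac1d\sum_{k<l}(\zeta_k-\zeta_l)^2\ge\frac{s(d-s)}d\ge\frac s3.$$

Hence $\mathbb P(\|\Gamma\zeta\|<1/12)\le(4\sqrt s)^{-p}$. There are at most $3(2d)^s$ such vectors for each $s$, and at most $3^d$ in total. Separating $s\le\sqrt p$ from $s>\sqrt p$, the total failure probability is at most

$$de^{-p/2}+3\sqrt p\,(2d)^{\sqrt p}4^{-p}+3^dp^{-p/4}.$$

This tends to zero uniformly over the stated range of $d$. □

The next example uses a second-order term of a pass that does not depend on the order. It is the term behind the implicit regularization described in [18]. Here it forms a barrier that no schedule can cross.

**Proposition 2.3.** *Let $\eta\le1/(200K^2L)$. There are functions satisfying (1.2) and a point $x^0$, both allowed to depend on $\eta$ and $b$, such that every schedule produces bounded iterates with*

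$$\|\nabla f(x^i)\|\ge c\,\eta LM\min\Big\{K,\ \frac{nK}b+n\log n\Big\}\quad\text{for all }i.$$

**Proof:** We prove the bound $c\,\eta LMD$ for two choices of parameters satisfying (2.1). In each, $E$ is a subspace of $\Re^d$ with orthogonal projection $\Pi$. The variable is

$$(v,w,y)\in\Re^p\times E\times\Re,\qquad p=n-1-\dim E.$$

We also specify a linear map $\Gamma:\Re^d\to\Re^p$ and a smooth map $\Psi:\Re^p\to\Re^d$.

*First choice.* Take

$$q=\lfloor\min\{2K/(3b),\,K/9\}\rfloor,\qquad d=\min\{n-1,\lfloor K/(9q)\rfloor\}.$$

Then $D\ge\min\{K,nK/b\}/36$. Let $E=\Re^d$, $\Gamma=0$ and $\Psi=0$.

*Second choice, for large $n$.* Take $q=1$, $E=\Re\mathbf 1$, $p=n-2$ and

$$d=\lfloor\min\{K/9,\ \tfrac15p\log p\}\rfloor.$$

Then $D\ge c\min\{K,n\log n\}$. Let $\Gamma$ be given by Lemma 2.3. The points $\Gamma k$, $k\in\{0,1\}^d$, are $1/12$-separated, except that $\Gamma0=\Gamma\mathbf 1$. For both exceptional vectors, $(I-\Pi)k=0$.

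Fix a smooth radial bump of radius $1/30$ that equals $1$ near its center. At each distinct point $\Gamma k$, place a copy multiplied by $(I-\Pi)k$, and let $\Psi$ be the sum. The supports are disjoint. Hence each coordinate of $\Psi$ has value, gradient norm and Hessian operator norm bounded by an absolute constant.

The larger of the two values of $D$ gives the stated bound. For bounded $n$, the first choice suffices. In both cases $\Pi$ does not increase $\|\cdot\|_\infty$, and by (2.2),

$$\Psi\equiv(I-\Pi)S_t/q\quad\text{near the point }\Gamma S_t/q. \tag{2.12}$$

*The functions.* Fix a smooth, bounded, odd function $\chi$ with $0\le\chi'\le1$, bounded $\chi''$, and $\chi(s)=s$ on $[-4,4]$. It acts on vectors coordinatewise. Put $\delta:=d/128$, and define $U$ by

$$U(0)=0,\qquad U'(y)=\max\{-\delta,\min\{\delta,\,y+2+\delta\}\}.$$

Then $U$ is bounded below, and $U'(y)=\delta$ for $y\ge-2$. For $0<\tau\le\alpha$, set

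$$F(v,w,y):=\sum_{l=1}^d\int_0^{w_l}\chi(s)\,ds+U(y),$$

$$F_j:=\frac FK-\frac{\langle\Gamma a_j,v\rangle+\langle a_j,w\rangle}{\tau q}+(\sin y)\,\langle a_j,\Psi(v)+\chi(w)\rangle.$$

Then $\sum_jF_j=F$, and $F$ is bounded below. Since $\|a_j\|_1\le1$ and $\tau q\le1$, there is an absolute constant $C_1\ge1$, independent of $\tau$, such that

$$F,F_j\in C^1_{C_1},\qquad \|\nabla F_j\|\le C_1/(\tau q).$$

Choose $\tau:=\alpha/C_1$ and $h:=\eta Mq/C_1$, and put

$$f_j(x):=\frac{Lh^2}{C_1}F_j(x/h).$$

These functions satisfy (1.2). In the variable $x/h$, Algorithm 1.1 runs on the $F_j$ with stepsize $\tau$. Our assumption on $\eta$ gives $\tau D^2\le1/16200$.

*An invariant set.* We show that every pass maps

$$X:=\{v=0,\ \|w\|_\infty\le2,\ 0\le y\le3\}$$

into itself. From now on, subscripts $t$ index the steps of a pass starting in $X$.

By (2.12) and induction, $v_t=\Gamma S_t/q$. Thus $v$ returns to $0$. Put $\omega_t:=w_t-\Pi S_t/q$. As long as $\|\omega_t\|_\infty\le3$ and $y_t\ge-2$, we have $\|w_t\|_\infty\le4$ and

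$$\omega_{t+1}=\omega_t-\tau\beta_t(\omega_t+\Pi S_t/q)-\tau(\sin y_t)\Pi A_t, \tag{2.13}$$

$$y_{t+1}=y_t-\tau(\cos y_t)\langle A_t,\ S_t/q+\omega_t\rangle-\tau\beta_t\delta. \tag{2.14}$$

Since $\sum_t\|A_t\|_1\le2D$, induction shows that these conditions hold throughout the pass, with

$$\|\omega_t-\omega_1\|_\infty\le6\tau D\le1,\qquad |y_t-y_1|\le9\tau D\le1. \tag{2.15}$$

Sum (2.13) over the pass. Because $\sum_tA_t=0$, we may replace $\sin y_t$ by $\sin y_t-\sin y_1$. By (2.15),

$$\|w_{m+1}\|_\infty\le2(1-\tau)+\tau+6\tau^2D+18\tau^2D^2\le2.$$

Next sum (2.14), using $\sum_t\langle A_t,S_t\rangle=-\frac12\sum_t\|A_t\|^2$. Replacing $y_t$ and $\omega_t$ by their initial values gives

$$y_{m+1}-y_1=\tau\Big(\frac{\cos y_1}{2q}\sum_t\|A_t\|^2-\delta+R\Big),$$

where

$$|R|\le2D\,(4\cdot9\tau D+6\tau D)=84\tau D^2\le\delta.$$

Recall that $q\theta(G_t)\le3/4$. A coordinate vector occurring $k\ge1$ times in $G_t$ therefore contributes at least $(k-3/4)^2\ge k/16$ to $\|A_t\|^2$. Hence $\sum_t\|A_t\|^2\ge dq/16$.

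If $y_1\in[0,1]$, then $\cos y_1\ge1/2$, so $y_{m+1}\ge y_1$. If $y_1\in[2,3]$, then $\cos y_1<0$, so $y_{m+1}\le y_1$. Since $|y_{m+1}-y_1|\le1$, the set $X$ is invariant.

On $X$ we have $\partial_yF=\delta$. For any $x^0\in hX$, it follows that $\|\nabla f(x^i)\|\ge Lh\delta/C_1=c\,\eta LMD$ for all $i$. □

For the upper bound, we look for sets of components that can be exchanged between groups while barely moving the trajectory. The use of sunflowers to find disjoint sets with equal sums goes back to Erdős and Sárközy [8].

**Lemma 2.4.** *Let $r\ge2$, and take a finite list of vectors in the unit ball of $\Re^n$ whose length is divisible by $r$. Its indices can be partitioned into blocks $B$, each divided into $r$ parts of equal size, with the following property. If $\rho_B$ is the diameter of the set of the $r$ part sums in $B$, then*

$$\rho_B\le2,\qquad\sum_B|B|\,\rho_B\le C_2\,rn\log^an.$$

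*Here $C_2\ge2$ is absolute, $a=1$ for $r=2$, and $a=2$ otherwise.*

**Proof:** Put $R_k:=2$ if $r=2$, and $R_k:=C_0r\log k$ otherwise. Any family of at least $R_k^k$ distinct $k$-sets contains $r$ sets with a common pairwise intersection. This is trivial for $r=2$, and is Lemma 1.2 otherwise.

Let $k\ge2n$, and suppose that $N\ge2kR_k$ indices remain. They have at least $(N/k)^k\ge2^kR_k^k$ subsets of size $k$. The corresponding sums lie in the ball of radius $k$. By the volume bound, this ball can be covered by at most $2^k$ balls of radius $3k2^{-k/n}$.

One of these balls contains the sums of at least $R_k^k$ subsets. Select $r$ of them with a common pairwise intersection, and delete that intersection from each. The resulting sets are disjoint, nonempty and of equal size. They form a block with

$$\rho_B\le6k\,2^{-k/n}. \tag{2.16}$$

Set

$$l:=\lceil2\log_2(4n)\rceil,\qquad k_i:=2^inl,\qquad N_i:=2k_iR_{k_i}.$$

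Since $2^{l/2}\ge\max\{4n,l\}$, the right side of (2.16) at $k=k_i$ is at most $2\cdot8^{-i}$. Also $N_{i+1}\le4N_i$.

Remove blocks one at a time, using $k_i$ whenever $N_i\le N<N_{i+1}$. The number $N$ remains divisible by $r$. Once $N<N_0$, divide the remaining indices into blocks with singleton parts. Then

$$\sum_B|B|\rho_B\le2N_0+\sum_{i\ge0}2\cdot8^{-i}N_{i+1}\le18N_0\le C_2\,rn\log^an.\qquad\square$$

The next proof applies the exchange coupling of [14] to whole parts of a block.

**Proposition 2.4.** *Assume (1.2) and $\eta\le1/(32KbL)$. Let $r:=\lceil K/b\rceil$ and $\kappa:=\min\{4K,\ C_2rn\log^an\}$, with $a$ as in Lemma 2.4. Then, for every $x^0$, some schedule satisfies*

$$\liminf_{i\to\infty}\|\nabla f(x^i)\|\le9\,\kappa\,\eta LM.$$

**Proof:** Note that $\kappa\ge r\ge2$. Put $s:=\lceil K/r\rceil\le b$, and add zero functions until there are $rs\le2K$ components.

Fix $x$ and apply Lemma 2.4 to the vectors $\nabla f_j(x)/M$. Then $\sum_B|B|\rho_B\le\kappa$. Independently in each block, assign the $r$ parts to the groups $G_1,\dots,G_r$ by a uniformly random bijection. Each group has $s$ elements. Denote the complete assignment by $\pi$.

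We first bound the displacement during the pass. The vector $\sum_{k<t}\nabla f_{G_k}(x)$ has mean $\frac{t-1}rg$. Within each block it is a sum sampled without replacement, so its total variance is at most

$$\sum_BrM^2\rho_B^2\le2\kappa M^2.$$

Put $\Delta:=\max_t(\mathbb E\|z_t-x\|^2)^{1/2}$. Each group gradient is $sL$-Lipschitz. Hence $\Delta\le\eta(\|g\|+M\sqrt{2\kappa})+2\alpha K\Delta$, and

$$\Delta\le2\eta\big(\|g\|+M\sqrt{2\kappa}\big),\qquad \mathbb E\|e\|^2\le(2KL\Delta)^2. \tag{2.17}$$

We next bound the mean of $e$. Let $T$ be uniform on $\{1,\dots,r\}$ and independent of $\pi$. Fix an index $j$ in a block $B$, and let $t(j)$ be its group under $\pi$. Obtain $\pi'$ by exchanging the parts of $B$ assigned to $t(j)$ and $T$. Let $z'_t$ be the resulting trajectory.

The map $(\pi,T)\mapsto(\pi',t(j))$ is an involution, so it preserves the uniform distribution. Therefore

$$\mathbb E\nabla f_j(z'_{t(j)})=\mathbb E\nabla f_j(z_T). \tag{2.18}$$

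If $T\ge t(j)$, then $z'_{t(j)}=z_{t(j)}$. Otherwise the two trajectories agree up to $z_T$, and

$$\|z'_{T+1}-z_{T+1}\|\le\eta\big(M\rho_B+2bL\|z_T-x\|\big).$$

The subsequent groups before $t(j)$ coincide. They amplify this difference by at most $(1+\alpha s)^r\le2$. Thus

$$\mathbb E\|z'_{t(j)}-z_{t(j)}\|\le2\eta(M\rho_B+2bL\Delta).$$

Since $g+e=\sum_j\nabla f_j(z_{t(j)})$, summing (2.18) gives

$$\|g+\mathbb Ee-\mathbb E\nabla f(z_T)\|\le2\alpha(\kappa M+4KbL\Delta).$$

Because $f$ itself belongs to $C^1_L$, we also have $\|\mathbb E\nabla f(z_T)-g\|\le L\Delta$. With (2.17) and $\sqrt{2\kappa}\le\kappa$, this yields

$$\|\mathbb Ee\|\le2\alpha\kappa M+2L\Delta\le4\alpha\|g\|+6\alpha\kappa M.$$

Moreover, $\alpha K\le1/32$ and $\alpha K^2\le\kappa/32$. Hence (2.17) implies

$$\alpha\,\mathbb E\|e\|^2\le\alpha\|g\|^2+2(\alpha\kappa M)^2.$$

Lemma 1.1 now gives

$$\begin{aligned}
\frac{\mathbb Ef(x^+)-f(x)}\eta
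&\le-\|g\|^2+\|g\|\,\|\mathbb Ee\|+\alpha\|g\|^2+\alpha\mathbb E\|e\|^2\\
&\le-(1-6\alpha)\|g\|^2+6\alpha\kappa M\|g\|+2(\alpha\kappa M)^2\\
&\le-\tfrac12\|g\|^2+38(\alpha\kappa M)^2.
\end{aligned}$$

Some assignment does at least as well as the mean. After the added zero functions are discarded, it is an admissible partition satisfying (2.7) with $\varepsilon=9\alpha\kappa M$. □

We can now state the result for the full class (1.2).

**Theorem 2.2.** *Let $n\ge2$, $K\ge9$, $1\le b\le2K/3$ and $0<\eta\le1/(200K^2L)$. Then*

$$c\min\Big\{K,\ \frac{nK}b+n\log n\Big\}\le\frac{\varepsilon_b(\eta)}{\eta LM}\le C\min\Big\{K,\ \frac{nK}b\log^2n\Big\}.$$

*In particular, $\varepsilon_b(\eta)\asymp\eta LMK$ if $b\le n$. If $b\ge K/2$, then*

$$\varepsilon_b(\eta)\asymp\eta LM\min\{K,\ n\log n\}.$$

**Proof:** Proposition 2.3 gives the lower bounds and Proposition 2.4 the upper bounds. For $b\ge K/2$, we have $r=2$ and hence $a=1$. □

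**Remark 2.1.** The iterates in our lower-bound examples are bounded. Their estimates therefore hold at *every* accumulation point, whereas the conclusion of [19] requires only one good accumulation point.

The convex example also gives a bound after finitely many passes, for a wider range of stepsizes. Its components belong to $C^1_{L/K}$, have condition number at most $3$, and satisfy $\|\nabla f_j-\nabla f/K\|\le M/2$ everywhere.

**Theorem 2.3.** *Let $n\ge2$, $K\ge9$ and $1\le b\le2K/3$. Consider problem (2.3) with $x^0=(0,M\sqrt d/L)$. For every $N\ge1$, every constant stepsize $0<\eta\le K/(bL)$ and every schedule,*

$$f(x^N)-\min f\ge c\,\frac{M^2\min\{n,K\}}{LN^2}.$$

**Proof:** Put $Y:=M\sqrt d/L$. By strong convexity, it suffices to show that $\|x^N\|\ge cY/N$.

Suppose first that $\alpha\le1$. By (2.5),

$$y^N\ge\rho Y+(1-\rho)c_1\alpha Y,$$

where $\rho:=\prod_{i<N}\rho_i$ lies in $[0,1]$ and is at least $1-2\alpha N/3$. If $\alpha N\le1$, then $y^N\ge Y/3$. Otherwise $y^N\ge c_1Y/N$.

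Now suppose that $\alpha>1$. We still have $\gamma_t\le2/3$, so (2.4) keeps $y$ nonnegative. In the last pass, let $J$ index the shortest final run of groups containing at least $K/(9\alpha)$ components. Then

$$\frac2{27}\le\sum_{t\in J}\gamma_t\le\frac{20}{27}.$$

Thus $\prod_{t\in J}(1-\gamma_t)\ge1/4$, and (2.4) gives

$$\sum_{t\in J}\gamma_t\|z_t\|\le24\|x^N\|. \tag{2.19}$$

For $t\in J$, the groups from $t$ onward contain at most $7K/9$ components. Suppose that they contain $l$ coordinate vectors and a fraction $\theta\le7/8$ of the fillers. By (2.2),

$$\|S_t\|^2=l(1-\theta)^2+(d-l)\theta^2.$$

Since $\sum_{s\ge t}\beta_s$ is a weighted mean of $l/d$ and $\theta$,

$$\|S_t\|\ge\frac{\sqrt d}8\max\{l/d,\theta\}\ge\frac{3\sqrt d}{16\alpha}\sum_{s\ge t}\gamma_s.$$

On the other hand, summing the updates from $t$ to the end of the pass gives

$$\frac{\eta M}2\|S_t\|\le\|z_t\|+\|x^N\|+\frac32\sum_{s\in J}\gamma_s\|z_s\|.$$

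Multiply by $\gamma_t$, sum over $J$, and use (2.19). We obtain

$$\frac{3Y}{64}\Big(\sum_{t\in J}\gamma_t\Big)^2\le61\|x^N\|.$$

Hence $\|x^N\|\ge cY$. □

In terms of the component smoothness constant $\ell=L/K$, Theorem 2.3 bounds the gap of $f/K$ from below by

$$c\,\frac{M^2\min\{n,K\}}{\ell K^2N^2}.$$

Thus a dimension factor in guarantees such as that of [11] is necessary. For $n\ge K$, the bound matches the random reshuffling rate [13] up to logarithms. Among these constant-stepsize methods on well-conditioned problems, no choice of orders or groups then improves on random reshuffling by more than logarithmic factors in the worst case.

## 3. Concluding remarks

We have bounded the worst-case benefit of dynamic aggregation with groups of size at most $2K/3$. For convex components and $\eta\le1/(8L)$, reordering alone attains the optimal order $\eta LM\sqrt{\min\{n,K\}}$. For nonconvex components and $\eta\le1/(200K^2L)$, aggregation begins to help at a group size between the orders $n$ and $n\log^2n$.

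Three matters remain open. The nonconvex bounds differ by up to $\log^2n$ for intermediate group sizes. We have no matching nonconvex bounds for larger stepsizes. Finally, the schedules in our upper bounds inspect all components at the start of each pass, and we do not know whether inexpensive rules attain the same accuracy.
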